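\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Classification of Perceptual Manifolds of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A readout that recognizes objects must separate the perceptual manifolds formed by the neural responses to those objects. Chung, Lee and Sompolinsky computed the capacity of a linear readout by the replica method, for manifolds whose dimension stays fixed as the number of neurons $N$ grows, and asked whether their theory remains valid at full rank. We determine the capacity with no assumption on dimension, shape or size. For $P$ compact manifolds in independent random orientations, with arbitrary labels, any nonnegative margin and an optimized bias, we prove that separability is decided by an explicit sum of single-manifold terms. The error is $O(N^{-1/2}\log^{3/2}(NP))$, which is optimal up to the logarithm. We deduce that the mean field formula, including its form for sparse labels, holds in every dimension when both classes contain many manifolds. It can fail when one class has a bounded number of manifolds, as in one-versus-rest recognition, whereas the new formula still applies. The proof rests on a Pythagorean law for the intersection of many randomly rotated sets that need not be convex cones.
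\end{abstract}

\maketitle

\section{Introduction}

An object evokes many different responses in a population of $N$ neurons, depending on its pose, position and background. Together these responses form a perceptual manifold in $\R^N$. A downstream neuron can report object category regardless of these variations if a hyperplane separates the manifolds of one category from the others \cite{dicarlo}. The number of manifolds that can be separated is therefore a basic measure of the quality of a representation.

For isolated points this number was found by Cover \cite{cover} and, with a margin, by Gardner \cite{gardner}, whose formula was proved in Refs.~\cite{st,stojnic}. Chung, Lee and Sompolinsky extended Gardner's replica calculation to balls \cite{cls16} and then to general manifolds, including mixtures of shapes and sparse labels \cite{cls}. They take the affine dimension $D$ to be fixed as $N\to\infty$. They also point out that data manifolds are usually of full rank, ask whether the theory applies there, and give numerical evidence for ellipsoids. Later work treats correlated manifolds \cite{wakhloo} and random projections of given manifolds \cite{chou,slatton}. When manifolds are embedded by Gaussian matrices, thresholds of this kind can be made rigorous through Gordon's inequality \cite{gordon85,gordon88,toh,hanren} or conic integral geometry \cite{almt,slatton}. However, a Gaussian embedding with $D$ comparable to $N$ deforms a manifold by an amount of order one. To preserve its shape one must use a rotation.

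The closest result for rotations is the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{almt}, extended to many cones by McCoy and Tropp \cite{mt}. As explained in Sec.~\ref{sec:theory}, it can be applied to hyperplanes through the origin. It does not cover a readout with a bias, which is the source of the large capacity at sparse labels, because the weight directions admitted by a majority manifold then need not form a convex cone. The Euclidean formulas of Ref.~\cite{lt} concern Minkowski sums and rigid motions that include translations, and do not cover this case either.

This paper gives a theory of linear separation that holds in every dimension. Our results are as follows.
\begin{itemize}
\item We define a load $\Lambda$ for arbitrary compact manifolds and prove that separability is lost at $\Lambda=1$ (Theorem 1, Sec.~\ref{sec:theory}). The constants are absolute, and $P$ may range from $2$ to $\exp(o(N^{1/3}))$. Below capacity, $\Lambda$ also gives the distance to the set of solutions.
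\item We bound the difference between $\Lambda$ and the mean field load of Ref.~\cite{cls}, uniformly over all shapes and dimensions (Theorem 2). This answers the question about full rank.
\item We prove that squared distances to independently rotated sets add under intersection, as a lower bound for arbitrary subsets of the sphere and as an upper bound for convex subsets of the ball (Theorem 3, Sec.~\ref{sec:geometry}). The error grows only polylogarithmically with the number of sets.
\item We recover the formulas of Ref.~\cite{cls} at fixed $D$, and show that they fail for full rank balls whenever the size of the minority class is fixed (Sec.~\ref{sec:examples}).
\end{itemize}

\section{Model of Manifolds}

\textbf{Randomly oriented manifolds:} Let $\mathcal S_1,\dots,\mathcal S_P$ be nonempty compact subsets of $\R^N$, with $N\ge4$ and $P\ge2$. We call them the shapes. They may differ from each other and depend on $N$ in any way. The manifolds are $M^\mu=Q_\mu\mathcal S_\mu$, where the $Q_\mu$ are independent Haar distributed orthogonal matrices. The labels $y^\mu=\pm1$ are arbitrary and fixed. Random shapes and labels that are independent of the rotations are included by conditioning.

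The manifolds are \emph{separable} with margin $\kappa\ge0$ if there are a weight vector with $\|\bv w\|^2=N$ and a bias $b$ such that
\begin{equation}
y^\mu(\bv w\cdot\bv x-b)\ge\kappa\qquad\text{for all }\mu\text{ and all }\bv x\in M^\mu. \label{eq:sep}
\end{equation}
We treat two readouts together: one in which $b$ ranges over $\R$, and one in which $b=0$. An infimum over $b$ always refers to the allowed values.

\textbf{Mean field load:} Following Ref.~\cite{cls}, let $g_\mu(\bv V)=\min_{\bv x\in\mathcal S_\mu}\bv V\cdot\bv x$. For a real effective margin $k$, put
\begin{equation}
F_\mu(k)=\Big\langle\min\big\{\|\bv V-\bv T\|^2 \;\big|\; g_\mu(\bv V)\ge k\big\}\Big\rangle_{\bv T},
\qquad
\Lambda_\MF=\inf_b\frac1N\sum_{\mu}F_\mu(\kappa+y^\mu b). \label{eq:F}
\end{equation}
Here $\bv T$ is a standard Gaussian vector in $\R^N$, and an empty minimum is $+\infty$. Only the components in the span of $\mathcal S_\mu$ matter. The replica theory predicts that separability is lost at $\Lambda_\MF=1$. For a single shape and a fraction $f$ of positive labels, the predicted critical value of $P/N$ is given by
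\begin{equation}
\alpha_{\mathrm M}^{-1}=\inf_b\big[fF(\kappa+b)+(1-f)F(\kappa-b)\big]. \label{eq:cls}
\end{equation}
Without bias this reads $\alpha_{\mathrm M}^{-1}=F(\kappa)$.

Throughout, $c,C,C_1,\dots$ are positive absolute constants, and $c,C$ may change from line to line.

\section{Theory of Separation Capacity}\label{sec:theory}

\subsection{Capacity in arbitrary dimension}

The vector $\bv V$ represents the weights as seen in the frame of one manifold. A rotation preserves their norm, a constraint that is absent from Eq.~\eqref{eq:F}. We restore it by measuring the margin relative to $\|\bv V\|$:
\begin{equation}
d_\mu(k)=\Big\langle\min\Big\{\|\bv V-\bv T\|^2 \;\Big|\; g_\mu(\bv V)\ge k\,\frac{\|\bv V\|}{\sqrt N}\Big\}\Big\rangle_{\bv T},
\qquad
\Lambda=\inf_b\frac1N\sum_{\mu}d_\mu(\kappa+y^\mu b). \label{eq:d}
\end{equation}
We set $d_\mu(k)=+\infty$ if only $\bv V=0$ is admissible. Both $F_\mu$ and $d_\mu$ are nondecreasing in $k$.

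\medskip
\noindent\textbf{Theorem 1.} \emph{Let $u\ge1$, and suppose that}
\begin{equation}
\eta=C\,\log P\,\sqrt{\frac{u+\log(NP)}{N}}\le1 .
\end{equation}
\emph{For all shapes, labels and $\kappa\ge0$, the following holds with probability at least $1-e^{-u}$.}
\begin{enumerate}
\item[(i)] \emph{If $\Lambda\le1-\eta$, the manifolds are separable with margin $\kappa$. Moreover, the angle $\vartheta$ between a direction fixed in advance and the nearest separating weight vector obeys $|\sin^2\vartheta-\Lambda|\le\eta$.}
\item[(ii)] \emph{If $\Lambda\ge1+\eta$, the manifolds are not separable with margin $\kappa$.}
\end{enumerate}

The proof is in Appendix~\ref{app:main}. Each manifold thus uses up $d_\mu$ of the $N$ degrees of freedom of the readout, whether $d_\mu$ is much smaller than one or comparable to $N$. The order $N^{-1/2}$ cannot be improved. For points with $b=\kappa=0$ we have $d_\mu=1/2$, and by Cover's count the probability of separation stays away from $0$ and $1$ when $|P-2N|\le\sqrt N$.

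For $k\ge0$, the admissible vectors in Eq.~\eqref{eq:d} form a convex cone of statistical dimension $N-d_\mu(k)$. Once this is observed, the threshold for the readout with $b=0$ also follows from Theorem 3.5 of Ref.~\cite{mt}, without logarithms. That argument is unavailable when $|b|>\kappa$, since one class then has $k<0$. Treating $b$ as an extra weight restores convexity, but the resulting cones in $\R^{N+1}$ are not uniformly oriented, because every rotation fixes the extra axis.

\subsection{Validity of the mean field theory}

The two loads are close when no single manifold uses a finite fraction of the degrees of freedom.

\medskip
\noindent\textbf{Theorem 2.} \emph{Suppose that every pair of shape and label that occurs does so at least $m$ times. Then}
\begin{equation}
\big|\min(\Lambda,2)-\min(\Lambda_\MF,2)\big|\le C\left(\frac1{\sqrt m}+\sqrt{\frac{\log(NP)}{N}}\right).
\end{equation}

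The proof is in Appendix~\ref{app:mf}. For a single shape, $m$ is the size of the smaller class. Theorems 1 and 2 then prove the criterion $\Lambda_\MF=1$, and hence Eq.~\eqref{eq:cls}, whenever $m\to\infty$ and $\log P=o(N^{1/3})$. The shape may have full rank, and its size, the margin and the sparsity may all vary with $N$. Section~\ref{sec:examples} shows that the condition $m\to\infty$ cannot be dropped.

\section{Geometry of Random Intersections}\label{sec:geometry}

Each manifold admits a set of weight vectors, and a solution is a point common to all these sets. Let $\Sph$ and $\Ball$ be the unit sphere and unit ball of $\R^N$, and fix $\bv t\in\Sph$. For $\bv v\in\Ball$ and $K\subset\Ball$ define
\begin{equation}
s(\bv v)=\sqrt{1-[\bv t\cdot\bv v]_+^2},\qquad s(K)=\inf_{\bv v\in K}s(\bv v).
\end{equation}
Thus $s(K)\le1$ unless $K$ is empty. For nonempty $K\subset\Sph$, $s(K)$ is the distance from $\bv t$ to the union of the rays through $K$.

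\medskip
\noindent\textbf{Theorem 3.} \emph{Let $K_1,\dots,K_P$ be nonempty compact subsets of $\Ball$, and let $0<\epsilon\le1/40$. Put}
\begin{equation}
K=\bigcap_\mu Q_\mu K_\mu,\qquad
\sigma=\Big(\sum_\mu s(Q_\mu K_\mu)^2\Big)^{1/2},\qquad
L=(1+20\epsilon)^{\lceil\log_2P\rceil}.
\end{equation}
\emph{The following holds with probability at least $1-CP\epsilon^{-1}e^{-cN\epsilon^2}$.}
\begin{enumerate}
\item[(a)] \emph{If every $K_\mu$ lies in $\Sph$, then $s(K)\ge\sigma/L$.}
\item[(b)] \emph{If every $K_\mu$ is convex and $L\sigma<1$, then $s(K)\le L\sigma$.}
\end{enumerate}

In particular, $K$ is empty in case (a) if $\sigma>L$, and it is nonempty in case (b). The two parts match for classification because a nonzero solution in the ball can be rescaled to the sphere, together with its bias, without losing margin.

The difficulty is the number of sets. At $P\sim N$ a typical term of $\sigma^2$ is of order $1/N$, so an additive error of order $N^{-1/2}$ per set would be useless. We obtain a \emph{relative} error instead. Two sets at distance of order $\rho$ from $\bv t$ are cut by a hyperplane orthogonal to $\bv t$ that meets $\Sph$ at angle $\rho$ from $\bv t$. After rescaling, the slices pose an intersection problem of unit size, however small $\rho$ is. The sets can then be merged in pairs along a binary tree, and the errors accumulate only with its depth. Appendices~\ref{app:conc}--\ref{app:many} give the proof.

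\section{Examples}\label{sec:examples}

\subsection{Manifolds of fixed dimension}

In the ensemble of Ref.~\cite{cls}, a fixed compact shape $\mathcal S\subset\R^{D+1}$ lies in a hyperplane $\bv c\cdot\bv x=1$. It is embedded by $D+1$ Gaussian vectors with entries of variance $1/N$, and $P/N\to\alpha>0$ with $f\in(0,1)$ fixed. Given the Gram matrix $\Gamma_\mu$ of these vectors, $M^\mu$ is a Haar rotation of $\Gamma_\mu^{1/2}\mathcal S$. Also $\max_\mu\|\Gamma_\mu-I\|\to0$ in probability.

Within $\R^{D+1}$, the admissible set in Eq.~\eqref{eq:F} is $\Gamma_\mu^{-1/2}(k\bv c+\{g_{\mathcal S}\ge0\})$. Hence $F_\mu(k)$ converges to the continuous function $F(k)$, uniformly in $\mu$ and in bounded $k$. So does $d_\mu(k)$, by Lemma 3 of Appendix~\ref{app:mf} with $\delta=N^{-1/4}$. Since $F(k)\to\infty$ as $k\to\infty$, monotonicity confines the infimum over $b$ to a bounded interval. Thus $\Lambda\to\alpha/\alpha_{\mathrm M}$, and Theorem 1 contains Eq.~\eqref{eq:cls} in its original setting.

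\subsection{Full rank $\ell_2$ balls with sparse labels}

Let $\mathcal S=\{\bv c+R\bxi\mid\bxi\perp\bv c,\ \|\bxi\|\le1\}$, with $\|\bv c\|=1$ and $R=\tan\varphi\in(0,1)$. This is a ball of dimension $D=N-1$. Take $\kappa=0$, a free bias, a fixed number $m$ of positive manifolds and $N$ negative ones.

Here $g(\bv V)=V_0-R\|\bv V_\perp\|$, where $V_0=\bv V\cdot\bv c$. In the half plane with coordinates $(V_0,\|\bv V_\perp\|)/\sqrt N$, the vector $\bv T$ concentrates at $(0,1)$. Let $k=\beta\sqrt N$ with $-R\le\beta\le1$. Equation~\eqref{eq:F} measures the distance from $(0,1)$ to a line. Equation~\eqref{eq:d} measures its distance to the ray at latitude $\varphi+\arcsin(\beta\cos\varphi)$. Therefore
\begin{equation}
\frac{F(k)}N\to(\sin\varphi+\beta\cos\varphi)^2,\qquad
\frac{d(k)}N\to\sin^2\big(\varphi+\arcsin(\beta\cos\varphi)\big).
\end{equation}
For fixed $\beta<-R$ both quantities are exponentially small, since $\bv T$ is itself admissible with overwhelming probability. The negative manifolds thus contribute a divergent load if $b/\sqrt N<R$ and a vanishing load if $b/\sqrt N>R$. By monotonicity the positive manifolds are evaluated at $\beta=R$, which gives
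\begin{equation}
\Lambda\to\frac{4mR^2}{(1+R^2)^2},\qquad \Lambda_\MF\to\frac{4mR^2}{1+R^2}.
\end{equation}
The load $\Lambda$ reaches one at $R=\sqrt m-\sqrt{m-1}$, whereas $\Lambda_\MF$ does so at $R=1/\sqrt{4m-1}$. These radii differ for every $m$ and become equivalent as $m\to\infty$. In one-versus-rest recognition, $m=1$, the manifolds are separable for every $R<1$, although the mean field formula predicts failure above $1/\sqrt3$.

\section{Summary and Discussion}

\textbf{Summary:} The separability of randomly oriented manifolds of any dimension is governed by Eq.~\eqref{eq:d}. The validity of the mean field theory depends on how the load is shared among the manifolds. Full rank alone does not invalidate it, but a manifold that carries a finite fraction of the load can.

\textbf{Correlations:} A cluster of manifolds with a common label may have any internal arrangement, since its union is again a compact shape. Theorem 1 applies if different clusters are independently oriented. It does not cover general correlations between the two classes.

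\textbf{Negative margins:} The proof of part (ii) of Theorem 1 does not use the sign of $\kappa$, so it also bounds the capacity at negative margins. Part (i) does use $\kappa\ge0$.

\textbf{Very large numbers of manifolds:} The logarithms come from the depth of the tree and from union bounds. We have not determined whether they can be removed for a readout with bias, or whether the theorem extends to $P$ exponential in $N$.

\appendix

\section{Angles and Concentration}\label{app:conc}

For a nonempty compact $K\subset\Ball$ and $\bv x\in\Sph$, let
\begin{equation}
\theta_K(\bv x)=\arccos\max_{\bv v\in K}\bv x\cdot\bv v,
\end{equation}
and let $\bar\theta_K$ be its average over $\Sph$. On the unit sphere of $\R^{N+1}$, $\theta_K(\bv x)$ is the geodesic distance from $(\bv x,0)$ to the set $\{(\bv v,\sqrt{1-\|\bv v\|^2})\mid\bv v\in K\}$. Hence $\theta_K$ is 1-Lipschitz in the geodesic metric. We have $\bar\theta_K\le\pi/2$, because $\theta_K(\bv x)+\theta_K(-\bv x)\le\pi$. Also
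\begin{equation}
s(K)=\sin\min\big(\theta_K(\bv t),\pi/2\big). \label{eq:stheta}
\end{equation}
For $\psi_1,\psi_2\in[0,\pi/2]$, the number
\begin{equation}
\sin^2\psi_1+\sin^2\psi_2-1=\sin(\psi_1+\psi_2-\pi/2)\cos(\psi_1-\psi_2) \label{eq:trig}
\end{equation}
lies between $0$ and $\psi_1+\psi_2-\pi/2$.

We use L\'evy's inequality in the following form \cite{ledoux}. If $h$ is 1-Lipschitz on a Riemannian product of any number of copies of $\Sph$, then
\begin{equation}
\Pr\big(|h-\langle h\rangle|>\epsilon\big)\le2e^{-cN\epsilon^2},\qquad \operatorname{Var}h\le C/N. \label{eq:levy}
\end{equation}
A bound of the form $Ce^{-cN\epsilon^2}$ is vacuous unless $N\epsilon^2$ is large, so in proving one we assume that it is.

The next lemma combines the rotation argument of Maurey and Pisier \cite{pisier} with a maximal inequality.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $h$ be 1-Lipschitz on $\Sph$, let $(\bv x,\bv e)$ be a uniform orthonormal pair, and put $\bv x_\tau=\cos\tau\,\bv x+\sin\tau\,\bv e$. With probability at least $1-Ce^{-cN\epsilon^2}$,}
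\[
|h(\bv x_\tau)-h(\bv x)|\le\epsilon|\tau|\qquad\text{\emph{for all} }|\tau|\le\pi .
\]

\emph{Proof.} For each $\tau$, $(\bv x_\tau,\dot{\bv x}_\tau)$ is a uniform orthonormal pair. By the theorems of Rademacher and Fubini, almost surely the derivative of $h(\bv x_\tau)$ equals $\chi(\tau)=\nabla h(\bv x_\tau)\cdot\dot{\bv x}_\tau$ for almost every $\tau$. Given $\bv x_\tau$, the vector $\dot{\bv x}_\tau$ is uniform on a sphere of dimension $N-2$. Hence $H=e^{cN\chi^2}$ has mean at most $2$.

If the claimed inequality fails, Jensen's inequality shows that the average of $H$ over some arc with endpoint $0$ exceeds $e^{cN\epsilon^2}$. By the Hardy--Littlewood inequality on the circle, the set of all endpoints of arcs with such an average has measure at most $Ce^{-cN\epsilon^2}\int H$. Take expectations and use the invariance of the law of $H$ under shifts of $\tau$. \hfill$\square$

\section{Intersection of Two Sets}\label{app:two}

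\noindent\textbf{Lemma 2.} \emph{Let $K,K'\subset\Ball$ be nonempty and compact, let $Q$ be Haar distributed, and let $\delta>0$.}
\begin{enumerate}
\item[(a)] \emph{If $K,K'\subset\Sph$ and $\bar\theta_K+\bar\theta_{K'}\ge\pi/2+\delta$, then $\Pr(K\cap QK'\ne\emptyset)\le Ce^{-cN\delta^2}$.}
\item[(b)] \emph{If $K,K'$ are convex and $\bar\theta_K+\bar\theta_{K'}\le\pi/2-\delta$, then $\Pr(K\cap QK'=\emptyset)\le C\delta^{-1}e^{-cN\delta^2}$.}
\end{enumerate}

When one set is a great subsphere, part (a) is a form of Gordon's escape theorem \cite{gordon88}. Other reductions from Haar to Gaussian matrices appear in Refs.~\cite{tropp,th}; here we use a Cayley transform. Obtaining the converse by duality follows the pattern of Refs.~\cite{stojnic,toh}.

We need Gordon's comparison theorem \cite{gordon85}. Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\langle X_{ij}X_{lk}\rangle\le\langle Y_{ij}Y_{lk}\rangle$ for all indices, and with equality when $i=l$. Then, for all real $r_{ij}$,
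\begin{equation}
\Pr\Big(\min_i\max_j(Y_{ij}-r_{ij})\ge0\Big)\ge\Pr\Big(\min_i\max_j(X_{ij}-r_{ij})\ge0\Big). \label{eq:gordon}
\end{equation}

\subsection*{B.1. Subsets of the sphere}

\textbf{Cayley transform:} Let $W$ be antisymmetric, with independent $\mathcal N(0,2/N)$ entries above the diagonal. The matrix $U=(I-W)^{-1}(I+W)$ is orthogonal. If $Q$ is independent of $U$, then $UQ$ is Haar distributed. Since $\bar\theta_{QK'}=\bar\theta_{K'}$, conditioning on $Q$ shows that it suffices to prove (a) with $U$ in place of $Q$.

For $\bv a\in K$ and $\bv a'\in K'$ put $\bv p=(\bv a+\bv a')/2$ and $\bv q=(\bv a-\bv a')/2$. Then $\bv p\perp\bv q$ and $\|\bv p\|^2+\|\bv q\|^2=1$. The equation $\bv a=U\bv a'$ is equivalent to $W\bv p=\bv q$. Pairs with $\bv p=0$ cannot satisfy it and are discarded.

\textbf{Gaussian comparison:} Take independent standard Gaussians $\gamma\in\R$ and $\bv z,\bv z'\in\R^N$. For unit vectors $\bnu\perp\bv p$ define
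\begin{equation}
Y=\bnu\cdot W\bv p+\sqrt{2/N}\,\gamma\|\bv p\|,\qquad
X=\sqrt{2/N}\,\big(\|\bv p\|\,\bv z'\cdot\bnu-\bv z\cdot\bv p\big).
\end{equation}
For two indices, with $\hat{\bv p}=\bv p/\|\bv p\|$,
\begin{equation}
\langle Y_1Y_2\rangle-\langle X_1X_2\rangle
=\frac2N\|\bv p_1\|\|\bv p_2\|
\Big[(1-\bnu_1\cdot\bnu_2)(1-\hat{\bv p}_1\cdot\hat{\bv p}_2)-(\bnu_1\cdot\hat{\bv p}_2)(\bnu_2\cdot\hat{\bv p}_1)\Big].
\end{equation}
The bracket vanishes when $\bv p_1=\bv p_2$. It is always nonnegative, since $\bnu_i\perp\bv p_i$ gives
\[
4(\bnu_1\cdot\hat{\bv p}_2)(\bnu_2\cdot\hat{\bv p}_1)
\le\big[(\bnu_1-\bnu_2)\cdot(\hat{\bv p}_1-\hat{\bv p}_2)\big]^2
\le\|\bnu_1-\bnu_2\|^2\,\|\hat{\bv p}_1-\hat{\bv p}_2\|^2 .
\]
Both $W\bv p$ and $\bv q$ are orthogonal to $\bv p$. If $\Pi$ is the projection onto $\bv p^\perp$, then
\begin{align}
\max_{\bnu}(Y-\bnu\cdot\bv q)&=\|W\bv p-\bv q\|+\sqrt{2/N}\,\gamma\|\bv p\|, \label{eq:PO}\\
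\max_{\bnu}(X-\bnu\cdot\bv q)&=\Big\|\sqrt{2/N}\,\|\bv p\|\Pi\bv z'-\bv q\Big\|-\sqrt{2/N}\,\bv z\cdot\bv p\;=:\;\Phi(\bv a,\bv a').
\end{align}
Apply Eq.~\eqref{eq:gordon} with $i=(\bv a,\bv a')$ and $j=\bnu$, and pass to the limit along dense sequences, first in $\bnu$ and then in the pairs. If $K$ meets $UK'$ and $\gamma\le0$, the infimum of Eq.~\eqref{eq:PO} is nonpositive. As $\gamma$ is independent of $W$, we obtain
\begin{equation}
\Pr(K\cap UK'\ne\emptyset)\le2\Pr\big(\inf\Phi\le\delta/20\big). \label{eq:red}
\end{equation}

\textbf{Lower bound on $\Phi$:} The hypothesis forces $\delta\le\pi/2$ and $\bar\theta_K,\bar\theta_{K'}\ge\delta$. Put $\psi=\bar\theta_K-\delta/4$ and $\psi'=\bar\theta_{K'}-\delta/4$, both in $(0,\pi/2)$. The statement of (a) is symmetric in the two sets, so assume $\psi\le\psi'$. Then $x=\pi/2-\psi'$ satisfies $x\le\pi/4-\delta/4$ and $\psi\ge x+\delta/2$. Hence
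\begin{equation}
\Delta:=\sin\psi-\cos\psi'\ge2\cos(x+\delta/4)\sin(\delta/4)\ge\delta/4 .
\end{equation}

Orthonormalizing $(\bv z,\bv z')$ gives a uniform pair $(\bv e,\bv e')$. Two properties hold outside an event of probability $Ce^{-cN\delta^2}$. First, $\bv z/\sqrt N$ and $\bv z'/\sqrt N$ lie within $\delta/30$ of $\bv e$ and $\bv e'$. Second, by Eq.~\eqref{eq:levy} and Lemma 1, $\theta_K\ge\psi$ and $\theta_{K'}\ge\psi'$ on the whole great circle through $\bv e$ and $\bv e'$. The second property says that, for all $\bv a\in K$ and $\bv a'\in K'$,
\[
(\bv e\cdot\bv a)^2+(\bv e'\cdot\bv a)^2\le\cos^2\psi,\qquad
(\bv e\cdot\bv a')^2+(\bv e'\cdot\bv a')^2\le\cos^2\psi'.
\]
For $\Xi=\big\|\sqrt2\,\|\bv p\|\Pi\bv e'-\bv q\big\|$ we then have
\begin{align}
\Xi^2&=1+\big(\|\bv p\|-\sqrt2\,\bv e'\cdot\bv q\big)^2-(\bv e'\cdot\bv a)^2-(\bv e'\cdot\bv a')^2\nonumber\\
&\ge(\bv e\cdot\bv a)^2+(\bv e\cdot\bv a')^2+\sin^2\psi-\cos^2\psi'\nonumber\\
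&\ge(\bv e\cdot\bv a)^2+\big(|\bv e\cdot\bv a'|+\Delta\big)^2 ,
\end{align}
where the last step uses $|\bv e\cdot\bv a'|\le\cos\psi'$. It follows that $\Xi\ge\sqrt2\,\bv e\cdot\bv p+\Delta/\sqrt2$. By the first property,
\[
\inf\Phi\ge\frac{\delta}{4\sqrt2}-\frac{2\sqrt2\,\delta}{30}>\frac{\delta}{20}.
\]
Together with Eq.~\eqref{eq:red}, this proves (a).

\subsection*{B.2. Convex sets}

If $K$ and $QK'$ are disjoint, some unit vector $\bnu$ separates them strictly. This means that $\theta_K(\bnu)+\theta_{K'}(-Q^{\mathsf T}\bnu)>\pi$. Round $\theta_K(\bnu)$ down to a multiple $\psi$ of $\delta/2$. Then $\bnu\in A\cap QA'$, where
\[
A=\{\bv x\in\Sph\mid\theta_K(\bv x)\ge\psi\},\qquad
A'=\{\bv x\in\Sph\mid\theta_{K'}(-\bv x)\ge\pi-\psi-\delta/2\}.
\]
Whenever these sets are nonempty, the Lipschitz property gives $\theta_A(\bv x)\ge\psi-\theta_K(\bv x)$ and $\theta_{A'}(\bv x)\ge\pi-\psi-\delta/2-\theta_{K'}(-\bv x)$. Averaging yields $\bar\theta_A+\bar\theta_{A'}\ge\pi/2+\delta/2$. Part (a) and a union bound over the at most $C/\delta$ values of $\psi$ prove (b). \hfill$\square$

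\section{Intersection of Many Sets}\label{app:many}

We first prove Theorem 3 for $P=2$. Write $X_i=Q_iK_i$, $\theta_i=\theta_{X_i}(\bv t)$ and $s_i=s(X_i)$. An event is called \emph{negligible} if its probability is at most $C\epsilon^{-1}e^{-cN\epsilon^2}$.

\subsection*{C.1. Slices}

For a unit vector $\bv e\perp\bv t$ let $\bv t_\tau=\cos\tau\,\bv t+\sin\tau\,\bv e$. Call $\bv e$ \emph{regular} for $X_i$ if
\begin{equation}
|\theta_{X_i}(\bv t_\tau)-\theta_i|\le\epsilon|\tau|\qquad\text{for all }|\tau|\le\pi. \label{eq:reg}
\end{equation}
By Lemma 1 and Markov's inequality, outside a negligible event at least half of all directions are regular for $X_1$, and at least half are regular for $X_2$.

Let $O$ be an independent Haar orthogonal map of $\bv t^\perp$, extended so that it fixes $\bv t$. Replacing $X_2$ by $OX_2$ changes neither the joint law of the sets nor $\theta_2$. We may therefore condition on sets $X_1,X_2$ with the above regularity and study $X_1\cap OX_2$.

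For a nonempty compact subset $Z$ of the unit ball of $\bv t^\perp$, the angles $\theta_Z$ and $\bar\theta_Z$ are taken within $\bv t^\perp$. By Eq.~\eqref{eq:levy}, for every such $Z$ and each $i$,
\begin{equation}
\text{some direction $\bv e$ regular for $X_i$ has }\ |\theta_Z(\bv e)-\bar\theta_Z|\le\epsilon. \label{eq:typ}
\end{equation}
Finally, for $\rho\in[0,\pi/2]$ and $\psi\in[0,\pi]$ we can write
\begin{equation}
\cos\rho\,\bv t+\sin\rho\cos\psi\,\bv e=\cos\phi\;\bv t_{\tau_0},
\qquad \sin\phi=\sin\rho\sin\psi,\quad 0\le\phi\le\rho,\quad|\tau_0|\le\rho. \label{eq:polar}
\end{equation}

\subsection*{C.2. Two subsets of the sphere}

We must show that every point $\bv v$ of the intersection satisfies $\sigma\le(1+20\epsilon)s(\bv v)$.

\textbf{Far hemisphere:} Points with $\bv t\cdot\bv v\le0$ have $s(\bv v)=1$ and are handled before conditioning. If $\bar\theta_{K_1}+\bar\theta_{K_2}\ge\pi/2+\epsilon$, a nonempty intersection is negligible by Lemma 2(a). Otherwise Eq.~\eqref{eq:levy} gives $\theta_1+\theta_2\le\pi/2+3\epsilon$ outside a negligible event. Then $\sigma^2\le1+3\epsilon$ by Eqs.~\eqref{eq:stheta} and \eqref{eq:trig}.

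\textbf{Near hemisphere:} Let $\bv v\in X_1\cap OX_2$ lie at angle $\rho<\pi/2$ from $\bv t$. Then $s(\bv v)=\sin\rho$ and $\rho\ge\rho_0:=\max(\theta_1,\theta_2)$. If $\rho\ge3\rho_0$, then $\sigma\le\sqrt2\rho/3\le\sin\rho$, as required.

For the remaining angles, cover $[\rho_0,\min(3\rho_0,\pi/2)]$ by at most $3/\epsilon$ closed subintervals $I$ of length at most $\epsilon\rho_0$. These do not depend on $O$. For each $I$ let $\rho_I=\max I$ and
\[
Z_i=\{\bxi\in\Sph\cap\bv t^\perp\mid\cos\rho'\,\bv t+\sin\rho'\,\bxi\in X_i\text{ for some }\rho'\in I\}.
\]
Suppose $Z_i$ is nonempty. Take $\bv e$ as in Eq.~\eqref{eq:typ} and put $\psi=\theta_{Z_i}(\bv e)$. Some point of $X_i$ projects onto the plane of $\bv t$ and $\bv e$ as in Eq.~\eqref{eq:polar}, with some $\rho'\in I$ in place of $\rho$. Hence $\theta_{X_i}(\bv t_{\tau_0})\le\phi$, and regularity gives $\theta_i\le\phi+\epsilon\rho'$. Since $\rho'\le2\sin\rho'$,
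\begin{equation}
s_i\le\sin\rho'\sin\psi+\epsilon\rho'\le\sin\rho_I\,\big(\sin\bar\theta_{Z_i}+3\epsilon\big). \label{eq:slice}
\end{equation}

Apply Lemma 2(a) in $\bv t^\perp$ to every interval. Outside a negligible event, $Z_1$ meets $OZ_2$ only for intervals with $\bar\theta_{Z_1}+\bar\theta_{Z_2}\le\pi/2+\epsilon$. The slices do meet for an interval containing $\rho$. For that interval $\sin\rho_I\le(1+\epsilon)\sin\rho$, so Eqs.~\eqref{eq:trig} and \eqref{eq:slice} give
\[
\sigma\le(1+\epsilon)\big(\sqrt{1+\epsilon}+3\sqrt2\,\epsilon\big)\sin\rho\le(1+20\epsilon)\,s(\bv v).
\]

\subsection*{C.3. Two convex sets}

Assume $(1+20\epsilon)\sigma<1$. If $\sigma=0$, both sets contain $\bv t$. Otherwise define $\rho,\psi_1,\psi_2\in(0,\pi/2)$ by
\[
\sin\rho=(1+20\epsilon)\sigma,\qquad \sin\psi_i=\frac{s_i}{\sin\rho}+7\epsilon .
\]
This is possible because, for $\epsilon\le1/40$,
\[
\big(\sin^2\psi_1+\sin^2\psi_2\big)^{1/2}\le(1+20\epsilon)^{-1}+10\epsilon\le1-3\epsilon .
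\]
By Eq.~\eqref{eq:trig}, $\psi_1+\psi_2\le\pi/2-3\epsilon$. Consider the convex slices
\[
Z_i=\{\bxi\in\Ball\cap\bv t^\perp\mid\cos\rho\,\bv t+\sin\rho\,\bxi\in X_i\}.
\]
We claim that $Z_i$ is nonempty and that $\theta_{Z_i}(\bv e)\le\psi_i$ for every $\bv e$ regular for $X_i$.

It suffices to show that the point in Eq.~\eqref{eq:polar}, with $\psi=\psi_i$, lies in the projection of $X_i$ onto the plane of $\bv t$ and $\bv e$. Indeed, a preimage in $X_i\subset\Ball$ supplies $\bxi\in Z_i$ with $\bxi\cdot\bv e=\cos\psi_i$. The projection is compact and convex, so membership is equivalent to
\begin{equation}
\cos\theta_{X_i}(\bv t_\tau)\ge\cos\phi\,\cos(\tau-\tau_0)\qquad\text{for all }|\tau|\le\pi. \label{eq:supp}
\end{equation}
Here $\sin\phi=\sin\theta_i+7\epsilon\sin\rho$, and therefore $\theta_i+4\epsilon\rho\le\phi\le\rho$.

If $|\tau|\le4\rho$, Eq.~\eqref{eq:reg} gives $\theta_{X_i}(\bv t_\tau)\le\phi$, which implies Eq.~\eqref{eq:supp}. If $|\tau|>4\rho$, it gives $\theta_{X_i}(\bv t_\tau)\le\rho+\epsilon|\tau|\le|\tau|/2$. In this case $3|\tau|/4\le|\tau-\tau_0|\le5\pi/4$, so $[\cos(\tau-\tau_0)]_+\le\cos(\tau/2)$, and Eq.~\eqref{eq:supp} follows again. This proves the claim.

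By Eq.~\eqref{eq:typ}, $\bar\theta_{Z_i}\le\psi_i+\epsilon$, and so $\bar\theta_{Z_1}+\bar\theta_{Z_2}\le\pi/2-\epsilon$. By Lemma 2(b), $Z_1$ meets $OZ_2$ outside a negligible event. A common point gives $\bv v\in X_1\cap OX_2$ with $s(\bv v)=\sin\rho=(1+20\epsilon)\sigma$.

\subsection*{C.4. General $P$}

Place the indices at the leaves of a binary tree of depth $\lceil\log_2P\rceil$ with $P-1$ internal nodes. Attach to each node the intersection of the sets $Q_\mu K_\mu$ below it. The sets at two siblings are independent, and each has a rotation invariant law. Their joint law is thus unchanged by two fresh Haar rotations, so the result for $P=2$ applies conditionally whenever both are nonempty.

By a union bound, that result holds at all internal nodes with the probability stated in Theorem 3. In case (a), there is nothing to prove if $K$ is empty. Otherwise every node is nonempty, and we iterate the inequality from the root to the leaves. In case (b), we iterate from the leaves to the root, and $L\sigma<1$ supplies the hypothesis at each step. Each level costs a factor $1+20\epsilon$. \hfill$\square$

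\section{Capacity in Arbitrary Dimension}\label{app:main}

We prove Theorem 1. Put $\epsilon=C_1\sqrt{(u+\log NP)/N}$ and $\zeta=\epsilon\log P$. Choose $C_1$ so large that $2N+2$ applications of Theorem 3 and Eq.~\eqref{eq:levy} fail with total probability at most $e^{-u}$. By then taking the constant in $\eta$ large, we make $\zeta/\eta$ as small as needed. In particular $\epsilon\le1/40$ and $L\le1+C_2\zeta$.

The matrices $\tilde Q_\mu=y^\mu Q_\mu$ are independent and Haar distributed. Define
\[
K_\mu(k)=\{\bv v\in\Ball\mid\sqrt N\,g_\mu(\bv v)\ge k\},\qquad A_\mu(k)=K_\mu(k)\cap\Sph .
\]
The sets $K_\mu(k)$ are convex. Equation~\eqref{eq:sep} says that $\bv w/\sqrt N$ lies in every $\tilde Q_\mu A_\mu(\kappa+y^\mu b)$. Let $\mathcal W$ be the set of unit vectors with this property for some allowed $b$.

When $A_\mu(k)$ is nonempty, the admissible set in Eq.~\eqref{eq:d} is the union of the rays through it. Thus $d_\mu(k)=N\langle s(\tilde Q_\mu A_\mu(k))^2\rangle$. For any fixed $k_1,\dots,k_P$ with nonempty sets $A_\mu(k_\mu)$, the corresponding $\sigma$ is a 1-Lipschitz function of the independent uniform vectors $\tilde Q_\mu^{\mathsf T}\bv t$, by Eq.~\eqref{eq:stheta}. Equation~\eqref{eq:levy} therefore gives
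\begin{equation}
\Big|\sigma-\Big(\frac1N\sum_\mu d_\mu(k_\mu)\Big)^{1/2}\Big|\le2\epsilon \label{eq:sigma}
\end{equation}
with probability at least $1-2e^{-cN\epsilon^2}$.

\textbf{Lower bound on $s(\mathcal W)$:} We must control all biases at once. The function $\Sigma_+(b)=\sum_{y^\mu=1}d_\mu(\kappa+b)$ is nondecreasing. Hence the conditions $j\le\Sigma_+(b)<j+1$, for $j=0,\dots,2N-1$, and $\Sigma_+(b)\ge2N$ divide the allowed biases into at most $2N+1$ intervals.

Let $[b_1,b_2]$ be a compact subinterval of one of them. Put $k_\mu=\kappa+b_1$ for positive labels and $k_\mu=\kappa-b_2$ for negative labels. The direction of every solution with $b\in[b_1,b_2]$ lies in $\bigcap_\mu\tilde Q_\mu A_\mu(k_\mu)$. Either $\Sigma_+(b_1)\ge\Sigma_+(b_2)-1$ or $\Sigma_+(b_1)\ge2N$, so
\[
\sum_\mu d_\mu(k_\mu)\ge N\min(\Lambda,2)-1 .
\]
If some $A_\mu(k_\mu)$ is empty, there is no such solution. Otherwise Theorem 3(a) and Eq.~\eqref{eq:sigma} show that all such solutions have $s\ge\sqrt{\min(\Lambda,2)}-C_3\zeta$, outside an event whose probability is bounded independently of $b_1,b_2$.

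Exhaust each interval by increasing compact subintervals. The events that some solution violates this inequality increase, so the same probability bound holds on the whole interval. A union bound over the intervals gives
\begin{equation}
s(\mathcal W)\ge\sqrt{\min(\Lambda,2)}-C_3\zeta. \label{eq:lower}
\end{equation}
If $\Lambda\ge1+\eta$, the right side exceeds one, so $\mathcal W$ is empty. This proves (ii).

\textbf{Upper bound on $s(\mathcal W)$:} Let $\Lambda\le1-\eta$. Choose $b$ such that $k_\mu=\kappa+y^\mu b$ satisfies $\sum_\mu d_\mu(k_\mu)\le N\Lambda+1$. Replacing $A_\mu(k_\mu)$ by the larger sets $K_\mu(k_\mu)$ can only decrease $\sigma$. Theorem 3(b) and Eq.~\eqref{eq:sigma} then give a point $\bv v\in\bigcap_\mu\tilde Q_\mu K_\mu(k_\mu)$ with
\[
s(\bv v)\le\sqrt\Lambda+C_3\zeta<1 .
\]
In particular $0<\|\bv v\|\le1$. The weights $\sqrt N\bv v/\|\bv v\|$ and the bias $b/\|\bv v\|$ separate the manifolds with margin $\kappa/\|\bv v\|\ge\kappa$. Normalizing $\bv v$ does not increase $s$, so $s(\mathcal W)\le\sqrt\Lambda+C_3\zeta$. Since $s(\mathcal W)=\sin\vartheta$, this bound and Eq.~\eqref{eq:lower} prove (i). \hfill$\square$

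\section{Comparison with the Mean Field Load}\label{app:mf}

We first consider a single shape and drop the index $\mu$.

\medskip
\noindent\textbf{Lemma 3.} \emph{Let $0<\delta\le1/4$ and $N\delta^2\ge C\log(NP)$. For real $k$ put $k^\flat=k-2\delta|k|$. If $F(k)\le N\delta^2/16$, then $d(k^\flat)\le F(k)+1/P$. The same holds with $d$ and $F$ exchanged.}

\medskip
\emph{Proof.} In either case, the distance from $\bv T$ to the admissible set in the hypothesis is a 1-Lipschitz function with mean at most $\delta\sqrt N/4$. By Gaussian concentration \cite{ledoux}, outside an event of probability $Ce^{-cN\delta^2}$ both this distance and $\big|\|\bv T\|-\sqrt N\big|$ are at most $\delta\sqrt N/2$. A nearest admissible point $\bv V$ then has $r=\|\bv V\|/\sqrt N\in[1-\delta,1+\delta]$.

For such $r$ and either sign of $k$, we have $k\ge rk^\flat$ and $rk\ge k^\flat$. Thus $\bv V$ is a nonzero admissible point for the other problem at margin $k^\flat$, and the distance in the other problem is no larger. The existence of one such point also bounds that distance by $\|\bv T\|+2\sqrt N$ for every $\bv T$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $CNe^{-cN\delta^2}\le1/P$ to its mean square. \hfill$\square$

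\medskip
\textbf{Scaling of the margin:} For $\lambda\ge1$, homogeneity of $g$ gives
\begin{equation}
F(\lambda k)=\lambda^2\big\langle\operatorname{dist}^2(\bv T/\lambda,\{g\ge k\})\big\rangle\le\lambda^2F(k). \label{eq:scale}
\end{equation}
The inequality is Jensen's: the squared distance to a convex set is convex, and $\bv T$ has the law of $\bv T/\lambda$ plus an independent centered Gaussian vector.

\textbf{Proof of Theorem 2:} Let $\delta$ be a large absolute multiple of $m^{-1/2}+\sqrt{\log(NP)/N}$. We may assume $\delta\le1/4$, since otherwise the claim is trivial. Put $\lambda=(1+2\delta)/(1-2\delta)\le3$.

Consider a free bias. By monotonicity, each load is an infimum over pairs of effective margins $(k_+,k_-)$ for the two classes with $k_++k_-\ge2\kappa$. Take $k_\pm=\kappa\pm b$. By symmetry between the classes assume $b\ge0$, so that $|k_-|\le k_+$. The modified pair
\[
k_+'=(\lambda k_+)^\flat=\lambda k_+^\flat=(1+2\delta)k_+,\qquad k_-'=k_-^\flat
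\]
again has sum at least $2\kappa$.

Suppose $\sum_\mu F_\mu(k_{y^\mu})<2N$. Each term occurs at least $m$ times and so is at most $2N/m$. Apply Eq.~\eqref{eq:scale} to the positive class. All terms are then at most $18N/m\le N\delta^2/16$, and Lemma 3 yields
\[
N\Lambda\le\sum_\mu d_\mu(k'_{y^\mu})\le\lambda^2\sum_\mu F_\mu(k_{y^\mu})+1 .
\]
If instead $\sum_\mu d_\mu(k_{y^\mu})<2N$, apply Lemma 3 first and then Eq.~\eqref{eq:scale}. This gives
\[
N\Lambda_\MF\le\sum_\mu F_\mu(k'_{y^\mu})\le\lambda^2\Big(\sum_\mu d_\mu(k_{y^\mu})+1\Big).
\]
For the readout with $b=0$, the same two bounds follow by treating both classes as the positive class was treated. Taking infima, if either load is below $2$, the other exceeds it by at most $C\delta$. This proves the theorem. \hfill$\square$

\end{document}
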